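# A ONE-INEQUALITY CONVERGENCE PROOF FOR THE DIAGONAL QUADRATIC APPROXIMATION METHOD

Claude

*Autonomous unpublished manuscript*

A short proof is given of the convergence theorem of Mulvey and Ruszczyński (1995) for the inner loop of their scenario decomposition method. Once the origin is placed at a minimizer of the augmented Lagrangian, the subproblem objective becomes a sum of nonnegative terms, and its optimal value is bounded by a telescoping difference. One summation then yields both assertions of the theorem. The proof assumes fixed multipliers, exactly solved subproblems, the existence of a minimizer, and a stepsize in $(0,1)$. This includes the original hypotheses of bounded feasible sets and a stepsize in $(0,\frac12)$.

*Subject classifications:* Programming, stochastic: scenario decomposition. Programming, nonlinear: convergence.

---

A multistage stochastic linear program splits into scenario problems when its nonanticipativity constraints are relaxed. If the relaxation uses an augmented Lagrangian, however, the quadratic penalty ties the scenarios together again. The diagonal quadratic approximation method (DQA) of Mulvey and Ruszczyński (1995) separates them by letting each scenario respond to reference values for its neighbors. The reference values then move part of the way toward the responses.

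Theorem 1 of that paper concerns bounded scenario sets and stepsizes $0<\alpha<\frac12$. It makes two assertions: accumulation points of the responses minimize the augmented Lagrangian, and the difference between responses and reference values vanishes at all stages before the last. The proofs known to us establish the second assertion and then obtain the first by passing to the limit in an optimality or fixed-point condition.

We obtain both from the same inequality. The tools are the sign of the derivative of a quadratic polynomial at an endpoint minimum, the expansion of a square, and the triangle inequality. No outside result is invoked.

Section 1 fixes the notation. Section 2 states the method and reviews earlier analyses. The entire proof is in Section 3. Section 4 contains some by-products and an example showing that $\alpha=1$ must be excluded.

## 1. THE AUGMENTED LAGRANGIAN

There are $S$ scenarios and $T$ stages. The decisions $x_i=(x_i(1),\dots,x_i(T))$ of scenario $i$ belong to a nonempty polyhedron $X_i=\{x_i: A_ix_i=b_i,\ x_i\ge 0\}$. We write $x=(x_1,\dots,x_S)$ and $X=X_1\times\dots\times X_S$.

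For each stage $t$, a permutation $\nu(\cdot,t)$ of $\{1,\dots,S\}$ assigns to every scenario its *sibling*, and $\nu(i,T)=i$. Nonanticipativity is the equation $x=Ux$, where

$$[Ux]_i(t)=x_{\nu(i,t)}(t).$$

The last stage is not penalized, so along with the usual inner product $\langle\cdot,\cdot\rangle$ we use

$$\langle u,v\rangle_0=\sum_{i=1}^S\sum_{t=1}^{T-1}\langle u_i(t),v_i(t)\rangle,\qquad |u|=\langle u,u\rangle_0^{1/2}.$$

Thus $|\cdot|$ is a seminorm. Since $U$ only permutes scenarios within each stage,

$$|Uu|=|u|. \tag{1}$$

Fix a penalty parameter $r>0$ and multipliers $\pi$. The multipliers are absorbed into the costs $c$ by setting $\bar c_i(t)=c_i(t)+\pi_i(t)-\pi_{\nu^{-1}(i,t)}(t)$ for $t<T$ and $\bar c_i(T)=c_i(T)$. The problem to be solved, numbered (16) by Mulvey and Ruszczyński, is then

$$\text{minimize}\quad \Lambda(x)=\langle\bar c,x\rangle+\tfrac r2|x-Ux|^2\quad\text{subject to } x\in X. \tag{2}$$

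## 2. THE METHOD AND ITS EARLIER ANALYSES

Given a reference point $y$, scenario $i$ solves

$$\min_{x_i\in X_i}\ \langle\bar c_i,x_i\rangle+\frac r2\sum_{t=1}^{T-1}\Big\{\|x_i(t)-y_{\nu(i,t)}(t)\|^2+\|x_i(t)-y_{\nu^{-1}(i,t)}(t)\|^2\Big\}. \tag{3}$$

By (1), $|x-U^{-1}y|=|y-Ux|$. Solving all the subproblems (3) is therefore the same as minimizing over $x\in X$ their sum

$$F(x,y)=\langle\bar c,x\rangle+\tfrac r2|x-Uy|^2+\tfrac r2|y-Ux|^2. \tag{4}$$

**Algorithm 1 (DQA)**

*STEP 1.* Choose any $y^1$ and put $m=1$.

*STEP 2.* Let $x^m$ be any minimizer of $F(\cdot,y^m)$ over $X$.

*STEP 3.* Put $y^{m+1}=(1-\alpha)y^m+\alpha x^m$, replace $m$ by $m+1$, and return to Step 2.

This is Algorithm 2 of Mulvey and Ruszczyński with the stopping test removed. Their $x^{k,m}$ and $\bar x^{k,m}$ are our $x^m$ and $y^m$. If the sets $X_i$ are bounded, then (2) and all the subproblems have solutions, by compactness.

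Earlier analyses of iterations of this kind follow two routes. The first is *descent*. The original proof estimates the error of the separable model, estimates the decrease of the model, and combines the two to show that $\Lambda(y^m)$ decreases. It then takes limits in the optimality conditions of (3) along a subsequence and compares the gradients of the model and of $\Lambda$. Ruszczyński (1995) and Rosa and Ruszczyński (1996) treat more general convex problems. Tappenden, Richtárik and Büke (2013) simplify the derivation of the model, and Lam, Sun and Toh (2018) interpret DQA as a majorized proximal gradient method. The shortest form of this route that we know is the textbook analysis of gradient projection (Bertsekas and Tsitsiklis 1989). It still needs a descent estimate followed by a separate limiting argument for optimality.

The second route uses *fixed points*. One identifies minimizers with fixed points, proves that the iteration map is nonexpansive, and applies a theorem in the tradition of Mann (1953) and Krasnosel'skii (1955). Deori, Margellos and Prandini (2016) proceed in this way for a regularized Jacobi method. Giselsson (2019) gives a related analysis of relaxed forward-backward steps through Fejér monotonicity, that is, through the decrease of the distance to a solution. Here, too, one first drives a residual to zero and afterwards shows that limit points are solutions.

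Our argument is closest to the second route, from which we take Fejér monotonicity and identity (9) below. Inequality (7) is a case of the classical three-point inequality (Csiszár and Tusnády 1984, Chen and Teboulle 1993). Reading an optimality gap from a telescoping inequality is also familiar, for instance from Beck and Teboulle (2009), whose model majorizes the objective, as the DQA model does not. Our contribution is the observation that, after a shift of the origin, the DQA subproblem objective is itself a nonnegative measure of nonoptimality. Keeping it in the distance estimate removes the second half of the earlier proofs.

## 3. CONVERGENCE

Let $z$ be a solution of (2). We move the origin to $z$ by writing $x=z+u$ and $y=z+v$. Put $e=z-Uz$ and define the linear function

$$\ell(u)=\langle\bar c,u\rangle+r\langle e,u-Uu\rangle_0 .$$

Expanding the square in (2) gives

$$\Lambda(z+u)-\Lambda(z)=\ell(u)+\tfrac r2|u-Uu|^2. \tag{5}$$

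In (4) we have $x-Uy=e+(u-Uv)$ and $y-Ux=e+(v-Uu)$. Hence, up to terms that do not involve $u$, the function $F(z+u,z+v)$ equals

$$G(u,v)=\ell(u)+\tfrac r2|u-Uv|^2+\tfrac r2|v-Uu|^2. \tag{6}$$

**Lemma 1.** *If $z+u$ minimizes $F(\cdot,z+v)$ over $X$, then $\ell(u)\ge0$ and*

$$G(u,v)\le r|v|^2-r|u|^2. \tag{7}$$

**Proof.** The points $z+\theta u$, $0\le\theta\le1$, belong to $X$. On this segment $\Lambda$ is smallest at $\theta=0$, so its derivative there is nonnegative. By (5), this derivative is $\ell(u)$.

On the same segment $F(\cdot,z+v)$ is smallest at $\theta=1$. By (1) and (6),

$$G(\theta u,v)=r|u|^2\theta^2+\beta\theta+r|v|^2$$

with $\beta$ independent of $\theta$. The derivative at $\theta=1$ is nonpositive, so $\beta\le-2r|u|^2$. Setting $\theta=1$ gives (7). ∎

**Theorem 1.** *Suppose that (2) has a solution, as it does when the sets $X_i$ are bounded. Let $0<\alpha<1$, and let $\{x^m\}$ and $\{y^m\}$ be generated by Algorithm 1. Then:*

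i. *$\Lambda(x^m)\to\min_X\Lambda$, and every accumulation point of $\{x^m\}$ solves (2);*

ii. *$\|x_i^m(t)-y_i^m(t)\|\to0$ for every scenario $i$ and every stage $t<T$.*

**Proof.** Put $u^m=x^m-z$ and $v^m=y^m-z$. By Step 3,

$$v^{m+1}=(1-\alpha)v^m+\alpha u^m, \tag{8}$$

and therefore

$$|v^{m+1}|^2=(1-\alpha)|v^m|^2+\alpha|u^m|^2-\alpha(1-\alpha)|u^m-v^m|^2. \tag{9}$$

Together with (7), this gives

$$G(u^m,v^m)+(1-\alpha)\,r\,|u^m-v^m|^2\ \le\ \frac r\alpha\Big(|v^m|^2-|v^{m+1}|^2\Big). \tag{10}$$

By (6) and Lemma 1, the left side consists of four nonnegative terms. The right side telescopes, with partial sums at most $r|v^1|^2/\alpha$. So each of the four terms tends to zero, and in particular

$$\ell(u^m)\to0,\qquad |u^m-Uv^m|\to0,\qquad |u^m-v^m|\to0 .$$

The third limit is assertion ii. By (1), $|u^m-Uu^m|\le|u^m-Uv^m|+|v^m-u^m|\to0$, so (5) yields $\Lambda(x^m)\to\Lambda(z)$. Since $X$ is closed and $\Lambda$ is continuous, assertion i follows. ∎

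For bounded $X_i$ and $0<\alpha<\frac12$, this contains Theorem 1 of Mulvey and Ruszczyński. Their stopping test with zero tolerance causes no difficulty. If it is met, then $|x^m-y^m|=0$, so the subproblems no longer change. The run can be continued by repeating $x^m$, which is then optimal by assertion i.

We do not claim the wider stepsize range as new. To our recollection, it is also what the sparsity-dependent condition of Ruszczyński (1995) gives when each linking constraint joins two blocks.

## 4. FURTHER CONSEQUENCES

Nothing in this section is needed for Theorem 1. We first record what else (10) provides.

**Corollary 1.** *Under the assumptions of Theorem 1, for every solution $z$ of (2),*

$$\sum_{m=1}^\infty\big[\Lambda(x^m)-\Lambda(z)\big]\le\frac{r\,|y^1-z|^2}{\alpha(1-\alpha)},\qquad \sum_{m=1}^\infty|x^m-y^m|^2\le\frac{|y^1-z|^2}{\alpha(1-\alpha)}. \tag{11}$$

*If, in addition, the sets $X_i$ are bounded, then there is a solution $\hat x$ of (2) such that $x_i^m(t)\to\hat x_i(t)$ for all $i$ and all $t<T$.*

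**Proof.** The number $|u-Uu|$ is at most $|u-Uv|+|u-v|$, and also at most $|v-Uu|+|u-v|$. Squaring and averaging these bounds, we find

$$|u-Uu|^2\le|u-Uv|^2+|v-Uu|^2+2|u-v|^2 .$$

By (5) and (6), it follows that $\Lambda(x^m)-\Lambda(z)\le G(u^m,v^m)+r|u^m-v^m|^2$. Since $G(u^m,v^m)\ge0$, summing (10) gives both estimates in (11).

If $X$ is bounded, $\{x^m\}$ has an accumulation point $\hat x$, which solves (2). By (10) with $z=\hat x$, the sequence $|y^m-\hat x|$ is nonincreasing. By assertion ii it has a subsequence tending to zero. Thus $|y^m-\hat x|\to0$, and assertion ii gives $|x^m-\hat x|\to0$. ∎

Theorem 1 also holds when $\langle\bar c,x\rangle$ is replaced in (2) and (4) by a finite convex function $f(x)$, a setting for which DQA was developed by Berger, Mulvey and Ruszczyński (1994). Take $\ell(u)=f(z+u)-f(z)+r\langle e,u-Uu\rangle_0$. Then (5) and (6) are unchanged, and $\ell(\theta u)\le\theta\ell(u)$ on $[0,1]$, with equality at both ends. Replacing $\ell(\theta u)$ by $\theta\ell(u)$ therefore preserves the two endpoint minima in the proof of Lemma 1, and the rest of the argument is the same.

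### Example 1

The value $\alpha=1$ cannot be admitted. Let $S=T=2$, with scalar decisions, $\bar c=0$, and

$$X_i=\{x_i\ge0:\ x_i(1)+i\,x_i(2)=1\},\qquad i=1,2.$$

Let the two scenarios be siblings at stage 1. Then $\Lambda(x)=r\,(x_1(1)-x_2(1))^2$, whose minimum over $X$ is zero. For $y\in X$, subproblem (3) returns $x_i(1)=y_{3-i}(1)$.

Start from first-stage values $(1,0)$ and take $\alpha=1$. The first-stage responses alternate between $(0,1)$ and $(1,0)$. Hence $\Lambda(x^m)=r$ and $|x^m-y^m|^2=2$ for all $m$, and both assertions of Theorem 1 fail.

## 5. CONCLUSIONS

The convergence theorem for the inner loop of DQA follows from the single inequality (10). The proof needs no error estimate for the separable model, no descent property of the augmented Lagrangian, no fixed-point theorem, and no limit in optimality conditions. Boundedness of the scenario sets serves only to ensure that the minimization problems have solutions and that accumulation points exist.

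The argument does use the pairwise form of the nonanticipativity constraints. It does not replace the analysis of Ruszczyński (1995) for general sparse linking constraints, and it does not address inexact subproblem solutions or the outer multiplier iteration.
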